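# DIMENSION-FREE CONVERGENCE OF CONSTRAINED ADAPTIVE ARRAYS AND THE MATSAEV NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorem of Zhu and Yin on pipelined, linearly constrained adaptive arrays assumes that the accumulated fluctuations of the signal covariance converge. We ask in which norm these fluctuations must be small if the conclusion is not to depend on the size of the array. Suppose that the constrained covariance is bounded above and below, that the cross-correlation and the residual power have small fluctuations, and that the total gain in the pipeline is small. Then a unitarily invariant norm gives error bounds independent of the dimension if and only if it dominates the Matsaev norm $\sum_j s_j/j$. The bounds hold path by path, for any number of processors, and without truncation. For every other such norm, including the operator norm, there are operator-valued signals in Hilbert space for which all the fluctuation series converge and the iterates are unbounded.

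**Keywords.** adaptive array, pipelining, delay, correlated signals, large dimension, Matsaev norm, triangular truncation.

**AMS subject classification.** 60G35, 62L20, 93E10, 47B10.

## 1. Introduction

This paper studies how the accuracy of a constrained adaptive array depends on its size. Zhu and Yin [16] proposed a pipelined algorithm with very large arrays in mind. Their hypothesis on the signals is that certain series converge. No norm has to be named, since all norms are equivalent in a fixed dimension. For large arrays the choice matters, and we determine which norms are strong enough.

The problem is as follows. Let $y_n$ be the array output, a matrix with $l$ columns, and let $\psi_n\in\mathbb R^{1\times l}$ be the reference signal. A prime denotes the transpose. We seek a weight vector $x$ that solves

$$\text{minimize } E|x'y_n-\psi_n|^2\quad\text{subject to } x'C=\Phi, \tag{1.1}$$

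where the constraint is consistent. A matrix of weights can be treated column by column. The assumptions of [16] on the signals and the gains $a_n>0$ are these.

**(A1)** There are numbers $m_n>0$ with $Ey_ny_n'=m_nQ_1$, $Ey_n\psi_n'=m_nQ_2$ and $E\psi_n\psi_n'=m_nQ_3$.

**(A2)** We have $a_nm_n\to0$ and $\sum a_nm_n=\infty$, and the following series converge a.s.:

$$\sum a_n(y_ny_n'-m_nQ_1),\qquad \sum a_n(y_n\psi_n'-m_nQ_2). \tag{1.2}$$

We add the corresponding condition on the reference power. Section 6 shows that dimension-free bounds need a condition of this kind.

**(A3)** The scalar series $\sum a_n(\psi_n\psi_n'-m_nQ_3)$ converges a.s.

Let $P=I-CC^\dagger$, where $\dagger$ denotes the pseudo-inverse. The algorithm with delay $r$ is

$$x_{n+1}=C^{\dagger\prime}\Phi'+P\big(x_n+a_{n-r}y_{n-r}(\psi_{n-r}'-y_{n-r}'x_{n-r})\big),\qquad x_0=\dots=x_r=C^{\dagger\prime}\Phi'. \tag{1.3}$$

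The case $r=0$ goes back to Frost [3]. In [16], convergence is established for a version of (1.3) with the randomly varying truncations of [1].

There is a substantial literature on deducing the convergence of a linear recursion from that of its averaged coefficients. Hilbert and Banach spaces were treated in [5] and [15], with a boundedness assumption on averages of the norms of the coefficients. For non-negative definite matrices that assumption can be omitted [7], [8], because it follows by taking traces. The same step occurs in (3.11) of [16]. It costs a factor equal to the dimension.

Related estimates are known for noise-free problems. The general decay bound under persistent excitation recorded in [2] also loses a factor equal to the dimension. For the cyclic Kaczmarz and SOR methods, Oswald [12] and Oswald and Zhou [13] obtained logarithmic losses by estimating the triangular part of a Gram matrix. Their method is the closest to ours. To our knowledge, the norms for which no loss occurs in (1.3) have not been identified, even for $r=0$.

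The answer involves the norm introduced by Matsaev [11],

$$\|F\|_\omega=\sum_{j\ge1}\frac{s_j(F)}{j},$$

where $s_1(F)\ge s_2(F)\ge\cdots$ are the singular values. For a unitarily invariant norm $\|\cdot\|_\nu$, let $\kappa_\nu(d)$ be the best constant in $\|F\|_\omega\le\kappa_\nu(d)\|F\|_\nu$ in dimension $d$. Assume that the spectrum of the constrained covariance lies in $[\lambda,1]$, with $\lambda>0$. Let $\epsilon$ bound the total gain in the pipeline and the three fluctuations, the first being measured in $\|\cdot\|_\nu$. Section 2 makes this precise. We prove the following.

1. If $\epsilon\kappa_\nu(d)/\lambda$ is below an absolute constant, the error decays exponentially to a level of order at most $\epsilon\kappa_\nu(d)\sigma/\lambda$, where $\sigma$ is the noise level. The constants depend on neither $d$ nor $r$.
2. For unit covariance, unit noise level and $d\ge3$, the worst error of an array started at the optimum is of exact order $\epsilon\kappa_\nu(d)$. This holds for every $\nu$, provided that either $(r+1)\epsilon$ or $\epsilon\kappa_\nu(d)$ is small.
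3. In Hilbert space, with operator-valued signals, convergence of the three series implies convergence of the algorithm if and only if $\kappa_\nu$ is bounded. Otherwise the truncations of [16] may never cease.

Matsaev's theorem bounds the triangular part of an operator by the Matsaev norm of the whole operator (see [4]). This does not suffice here, since the mean covariance alone has Matsaev norm of order $\log d$. Our main step, Lemma 3.1, is a version in which only the fluctuation is measured in that norm.

Section 2 contains the formulation. Boundedness is treated in Section 3 and convergence in Section 4. Section 5 proves necessity, and Section 6 collects some remarks.

## 2. Algorithm with delay

Put $Q=PQ_1P$, let $H$ be the range of $Q$, and let $d=\dim H$. After rescaling $m_n$, we may assume that

$$\lambda I\le Q\le I\quad\text{on } H,\qquad \lambda>0. \tag{2.1}$$

The vector $x^*=x_0+Q^\dagger(Q_2-Q_1x_0)$ solves (1.1), and $P(Q_2-Q_1x^*)=0$. Define

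$$z_n=x_{n+r}-x^*,\quad v_n=\sqrt{a_n}\,Py_n,\quad \eta_n=\sqrt{a_n}\,(\psi_n'-y_n'x^*),\quad b_n=a_nm_n.$$

By (A1), the columns of $v_n$ lie in $H$ a.s. Thus (1.3) becomes a recursion in $H$:

$$z_{n+1}=z_n+v_nu_n,\qquad u_n=\eta_n-v_n'z_{n-r},\qquad n\ge0, \tag{2.2}$$

with $z_n=z_0$ for $n\le0$. For some $\sigma_0\ge0$, (A1)–(A3) give

$$Ev_nv_n'=b_nQ,\qquad Ev_n\eta_n=0,\qquad E|\eta_n|^2=b_n\sigma_0^2, \tag{2.3}$$

$$b_n\to0,\quad\text{and}\quad \sum(v_nv_n'-b_nQ),\ \ \sum v_n\eta_n,\ \ \sum(|\eta_n|^2-b_n\sigma_0^2)\ \text{ converge a.s.} \tag{2.4}$$

Conversely, any such data come from (1.3) with $C=0$, $\Phi=0$ and $m_n=1$.

From now on a *system* is a recursion (2.2), together with an operator $Q$ satisfying (2.1) and numbers $b_n>0$ such that $t_n=\sum_{j<n}b_j\to\infty$. We allow $d=\infty$. In that case $H$ is a separable real Hilbert space, the $\eta_n$ lie in a second Hilbert space, and the $v_n$ are bounded operators from that space into $H$.

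Let $\nu$ be a norm on finitely supported real sequences that is invariant under permutations and sign changes, with $\nu(1,0,\dots)=1$. Put

$$\|F\|_\nu=\sup_k\nu(s_1(F),\dots,s_k(F)).$$

In finite dimensions, these are all the normalized unitarily invariant norms. Each dominates the operator norm $\|\cdot\|$, is monotone on non-negative operators, and does not increase under compression. We have

$$\kappa_\nu(d)=\max\Big\{\sum_{j\le d}\frac{s_j}{j}:\ s_1\ge\dots\ge s_d\ge0,\ \nu(s)=1\Big\}\ge1,$$

and we set $\kappa_\nu(\infty)=\sup_d\kappa_\nu(d)$. We say that $\nu$ *dominates* the Matsaev norm if $\kappa_\nu(\infty)<\infty$. A random system is *$\nu$-admissible* if (2.3) and (2.4) hold, with the first series converging in $\|\cdot\|_\nu$.

For an interval $J$ of indices, write

$$b(J)=\sum_{i\in J}b_i,\qquad B_J=\sum_{i\in J}v_iv_i',\qquad |u|_J^2=\sum_{i\in J}|u_i|^2.$$

We shall often use

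$$\Big|\sum_{i\in J}v_iu_i\Big|\le\|B_J\|^{1/2}|u|_J,\qquad \sum_{i\in J}|v_i'x|^2=\langle B_Jx,x\rangle. \tag{2.5}$$

A sample path of a system is *$(\epsilon,\sigma)$-regular in $\nu$* if, for every $n$ and every interval $J$ with $b(J)\le1$,

$$b_n+\dots+b_{n+r}\le\epsilon, \tag{2.6a}$$

$$\|B_J-b(J)Q\|_\nu\le\epsilon, \tag{2.6b}$$

$$\Big|\sum_{i\in J}v_i\eta_i\Big|\le\epsilon\sigma, \tag{2.6c}$$

$$|\eta|_J^2\le(b(J)+\epsilon)\sigma^2. \tag{2.6d}$$

It is *eventually* regular if these conditions hold from some index on.

**Remark.** Regularity is the quantitative form of (2.4). By the Cauchy criterion, almost every path of a $\nu$-admissible system is eventually $(\epsilon,\sigma_0+1)$-regular in $\nu$, for every $\epsilon>0$. Also, $(\epsilon,\sigma)$-regularity in $\nu$ implies $(\epsilon\kappa_\nu(d),\sigma)$-regularity in $\omega$.

## 3. Boundedness

We begin with two lemmas on triangular sums. The letter $K$ denotes absolute constants whose values may change.

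**Lemma 3.1.** *Let $\Lambda$ be a finite interval with $b(\Lambda)\le\tau$. Suppose that $\|B_J-b(J)Q\|_\omega\le\theta$ for every interval $J\subset\Lambda$. Then, for all sequences $u$ and $w$,*

$$\Big|\sum_{i,j\in\Lambda,\ j<i}\langle v_iu_i,v_jw_j\rangle\Big|\le320(\tau+\theta)\,|u|_\Lambda|w|_\Lambda. \tag{3.1}$$

Repeated splitting of a triangular sum is the classical Rademacher–Menshov device. Here the number of splittings depends on the index, in the spirit of generic chaining [14].

**Proof:** Write $\Lambda=[m,n)$ and $F_i=B_{[m,i)}-b([m,i))Q$. Then $\|F_i\|_\omega\le\theta$, and

$$B_{[i,j)}\le b([i,j))I+F_j-F_i. \tag{3.2}$$

Put

$$\phi(J)=\max\{\|B_J\|,\,16b(J)\},\qquad h_k=2^{-k}(16\tau+\theta).$$

The function $\phi$ is monotone under inclusion, and $\phi(\Lambda)\le h_0$.

We reduce $\Lambda$ to single points by *cuts*, each of which divides one interval into two. The cuts are made in generations $k=0,1,\dots$. At the start of generation $k$, every interval with more than one point will satisfy $\phi\le h_k$. Since $b_i>0$, the process ends.

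(1) *The pieces.* Let $J$ be an interval with more than one point at the start of generation $k$, and write $h=h_k$. Divide $J$ from left to right into pieces $J_1,J_2,\dots$. Each piece is the longest available interval with $\phi\le h/2$, or a single point if there is no such interval. The union of two consecutive pieces then has $\phi>h/2$.

Let $N_i=N_i(k)$ be the number of singular values of $F_i$ that exceed $h/32$. Fix $i<j$ in $J$. Let $\Pi$ be the orthogonal projection onto the span of those eigenvectors of $F_i$ and $F_j$ whose eigenvalues exceed $h/32$ in modulus. Its rank is at most $N_i+N_j$. Since $b(J)\le h/16$, (3.2) gives

$$\|\Pi^\perp B_{[i,j)}\Pi^\perp\|\le h/8.$$

For any $B\ge0$, the identity $B=B^{1/2}(\Pi+\Pi^\perp)B^{1/2}$ shows that

$$\|B\|\le\|\Pi B\Pi\|+\|\Pi^\perp B\Pi^\perp\|.$$

Hence an interval $L\subset[i,j)$ with $\|B_L\|>h/2$ satisfies $\operatorname{tr}\Pi B_L\Pi>3h/8$. But $\operatorname{tr}\Pi B_J\Pi\le h(N_i+N_j)$, so a disjoint family of such intervals has at most $3(N_i+N_j)$ members. A disjoint family with $16b(L)>h/2$ has at most one member.

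Suppose that $i\in J_p$ and $j\in J_{p'}$. Pairing off the pieces strictly between these two, we obtain

$$|p-p'|\le6(N_i+N_j)+4.$$

Let $J_{p_0}$ contain a point of $J$ at which $N_i$ is smallest. Then

$$|p-p_0|\le12N_i+4\qquad\text{for every } i\in J_p. \tag{3.3}$$

(2) *The order of the cuts.* First separate the pieces with $p<p_0$, if there are any, from the others. On each side, work outward and cut off successive groups of $1,2,4,\dots$ pieces. The last group may be incomplete. Finally, separate the pieces of each group by repeated bisection.

At most $2+2\log_2(1+|p-p_0|)$ of the intervals being cut contain $J_p$. By (3.3), the number of intervals that are cut in generation $k$ and contain a given point $i$ is therefore at most

$$2+2\log_2(5+12N_i(k))\le10+3\ln(1+N_i(k)).$$

Since $\ln(1+N)\le\sum_{j\le N}1/j$, we have

$$\sum_kh_k\ln(1+N_i(k))\le\sum_j\frac1j\sum_{k:\ h_k<32s_j(F_i)}h_k\le64\|F_i\|_\omega.$$

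Consequently, for every $i$,

$$\sum_kh_k\big(10+3\ln(1+N_i(k))\big)\le20h_0+192\theta\le320(\tau+\theta). \tag{3.4}$$

(3) *Summation.* Every pair $j<i$ is separated by exactly one cut. Suppose that $L$ is cut in generation $k$ into a left part $L^-$ and a right part $L^+$. By (2.5), the pairs separated by this cut contribute

$$\Big|\Big\langle\sum_{i\in L^+}v_iu_i,\sum_{j\in L^-}v_jw_j\Big\rangle\Big|\le\frac{h_k}{2}\big(|u|_L^2+|w|_L^2\big).$$

Sum over all cuts and use (3.4). This proves (3.1) when $|u|_\Lambda=|w|_\Lambda=1$, and the general case follows by homogeneity. ∎

A delay of any length costs only a factor of two.

**Lemma 3.2.** *Under the conditions of Lemma 3.1, for every $r\ge0$ and every sequence $w$,*

$$\Big(\sum_{i\in\Lambda}\Big|v_i'\sum_{j\in\Lambda,\ j<i-r}v_jw_j\Big|^2\Big)^{1/2}\le640(\tau+\theta)|w|_\Lambda.$$

**Proof:** Extend all sequences by zero outside $\Lambda$. The block rows $[v_{i+r},v_i]$, $i\in\Lambda$, with weights $b_{i+r}+b_i$, satisfy the conditions of Lemma 3.1 with $2\tau$ and $2\theta$. Apply that lemma to the sequences $(u_{i+r},0)$ and $(0,w_j)$. It gives

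$$\Big|\sum_{j<i}\langle v_{i+r}u_{i+r},v_jw_j\rangle\Big|\le640(\tau+\theta)|u|_\Lambda|w|_\Lambda.$$

Take the supremum over $|u|_\Lambda\le1$. ∎

**Theorem 3.3.** *Suppose that a path is $(\epsilon,\sigma)$-regular in $\nu$, and that $8(r+1)\epsilon\le\lambda$. If $\kappa_\nu(d)<\infty$, then*

$$\sup_n|z_n|\le|z_0|+K\big(1+\epsilon\kappa_\nu(d)\big)\frac{\sigma}{\sqrt\lambda}.$$

**Proof:** We use a delayed form of the usual energy inequality for the LMS algorithm (cf. [6]). Terms $u_j$ with $j<0$ are taken to be zero. By (2.6), $\|v_n\|^2\le2\epsilon$. Since

$$v_n'z_n=\eta_n-u_n+v_n'\sum_{j=n-r}^{n-1}v_ju_j,$$

we have

$$|z_{n+1}|^2-|z_n|^2\le|\eta_n|^2-|u_n|^2+2\epsilon(r+1)|u_n|^2+2\epsilon\sum_{j=n-r}^{n-1}|u_j|^2.$$

Define $\mathcal E_n=|z_n|^2+2\epsilon\sum_{i=1}^r(r+1-i)|u_{n-i}|^2$. As $2\epsilon(2r+1)\le1/2$,

$$\mathcal E_{n+1}-\mathcal E_n\le|\eta_n|^2-\tfrac12|u_n|^2. \tag{3.5}$$

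It suffices to bound $\mathcal E_n$ at indices where $\mathcal E_n=\max_{j\le n}\mathcal E_j$. If $t_n\le1$, then (3.5) gives $\mathcal E_n\le|z_0|^2+2\sigma^2$. Otherwise choose $\Lambda=[m,n)$ with $1-\epsilon<b(\Lambda)\le1$. Since $\mathcal E_n\ge\mathcal E_m$, (3.5) and (2.6d) give $|u|_\Lambda\le2\sigma$.

The interval $J=[m+r,n)$ satisfies

$$B_J\ge\big(\lambda(1-2\epsilon)-\epsilon\big)I\ge\tfrac12\lambda I.$$

For $i\in J$,

$$v_i'z_m=\eta_i-u_i-v_i'\sum_{m\le j<i-r}v_ju_j.$$

Lemma 3.2, with $\tau=1$ and $\theta=\epsilon\kappa_\nu(d)$, now yields $\sqrt{\lambda/2}\,|z_m|\le K(1+\theta)\sigma$. Finally, $|z_n|\le|z_m|+2\sqrt2\,\sigma$ by (2.5), and $\mathcal E_n\le|z_n|^2+\sigma^2$. The theorem follows. ∎

## 4. Convergence

In the next theorem the delay is restricted only through (2.6a).

**Theorem 4.1.** *There is an absolute constant $K_0$ with the following property. Let $d\le\infty$, $r\ge0$ and $2K_0\epsilon\le\lambda$. If a path is $(\epsilon,\sigma)$-regular in $\omega$, then*

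$$|z_n|\le K_0\Big(e^{-(\lambda-K_0\epsilon)t_n}|z_0|+\frac{\epsilon\sigma}{\lambda}\Big),\qquad n\ge0. \tag{4.1}$$

*If it is eventually $(\epsilon,\sigma)$-regular in $\omega$, then $\limsup_n|z_n|\le K_0\epsilon\sigma/\lambda$.*

**Proof:** There are three steps. Since $K_0$ is chosen last, we may assume that $\epsilon/\lambda$ is smaller than any given absolute constant.

(1) *Blocks.* Divide the indices into consecutive blocks $J_k=[n_k,n_{k+1})$, each as short as possible subject to $\tau_k=b(J_k)>\epsilon$. For the first assertion, take $n_0=0$ and $J_{-1}=\emptyset$. For the second, start at an index from which (2.6) holds, and call the first block $J_{-1}$. By (2.6), every nonempty block has more than $r$ points, and

$$\tau_k\le2\epsilon,\qquad\|B_{J_k}\|\le3\epsilon,\qquad|\eta|_{J_k}^2\le3\epsilon\sigma^2.$$

Put $Z_k=z_{n_k}$ and $q_k=\epsilon^{-1/2}|u|_{J_k}$. By (2.5),

$$|z_n-Z_k|\le\sqrt3\,\epsilon q_k,\qquad n_k\le n\le n_{k+1}. \tag{4.2}$$

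For $k\ge0$ and $i\in J_k$, let

$$g_i=v_i'(z_{i-r}-Z_k)=v_i'\sum_{\substack{j\in J_{k-1}\cup J_k\\ j<i-r}}v_ju_j-v_i'\sum_{j\in J_{k-1}}v_ju_j.$$

Apply Lemma 3.2, with $\tau=4\epsilon$ and $\theta=\epsilon$, to the first sum, and (2.5) to the second. This gives

$$|g|_{J_k}\le K\epsilon^{3/2}(q_k+q_{k-1}).$$

Now $u_i=\eta_i-v_i'Z_k-g_i$. Hence $q_k\le\sqrt3(|Z_k|+\sigma)+K\epsilon(q_k+q_{k-1})$, and for small $\epsilon$,

$$q_k\le3(|Z_k|+\sigma)+\tfrac13q_{k-1}. \tag{4.3}$$

Put $F_k=B_{J_k}-\tau_kQ$ and $\delta_k=\sum_{i\in J_k}v_i\eta_i$. Summing (2.2) over the block gives

$$Z_{k+1}=Z_k-\tau_kQZ_k-F_kZ_k+\delta_k+R_k,\qquad |R_k|\le K\epsilon^2(q_k+q_{k-1}), \tag{4.4}$$

where $R_k=-\sum_{i\in J_k}v_ig_i$.

(2) *Removal of the first-order fluctuations.* We use a perturbed state, as in [9]. Arrange the blocks $k\ge0$ in consecutive groups of $\lfloor1/(2\epsilon)\rfloor$ blocks. Let $\bar F_k$ and $\bar\delta_k$ be the averages of $F_j$ and $\delta_j$ over the group containing $k$. Define

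$$G_k=\sum_{0\le j<k}(F_j-\bar F_j),\qquad\rho_k=\sum_{0\le j<k}(\delta_j-\bar\delta_j).$$

Each group has total weight at most 1, and complete groups contribute zero to these sums. Thus (2.6) implies

$$\|\bar F_k\|\le4\epsilon^2,\quad|\bar\delta_k|\le4\epsilon^2\sigma,\quad\|G_k\|\le2\epsilon,\quad|\rho_k|\le2\epsilon\sigma.$$

Set $Y_k=Z_k+G_kZ_k-\rho_k$. Then $Y_0=Z_0$, and

$$|Y_k-Z_k|\le2\epsilon(|Z_k|+\sigma),\qquad|Z_k|+\sigma\le2(|Y_k|+\sigma). \tag{4.5}$$

From (4.4),

$$Y_{k+1}=Y_k-\tau_kQZ_k-\bar F_kZ_k+\bar\delta_k+R_k+G_{k+1}(Z_{k+1}-Z_k).$$

Using (2.1) and (4.2)–(4.5), we find an absolute constant $K_1$ such that

$$|Y_{k+1}|\le(1-\lambda\tau_k)|Y_k|+K_1\epsilon^2(|Y_k|+\sigma+q_{k-1}), \tag{4.6}$$

$$q_k\le6(|Y_k|+\sigma)+\tfrac13q_{k-1}. \tag{4.7}$$

(3) *Iteration.* Let $W_k=|Y_k|+3K_1\epsilon^2q_{k-1}$ and $\mu=\lambda-19K_1\epsilon$. We may assume that $\mu\ge\lambda/2$ and $\tau_k\le1/3$. Since $\epsilon\le\tau_k$, (4.6) and (4.7) give

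$$W_{k+1}\le(1-\mu\tau_k)W_k+19K_1\epsilon\tau_k\sigma.$$

With $T_k=\sum_{0\le j<k}\tau_j$, it follows that

$$W_k\le e^{-\mu T_k}W_0+19K_1\epsilon\sigma/\mu.$$

Substitute this in (4.7) and use $e^{\mu\tau_j}<2$. We obtain

$$q_k\le K(e^{-\mu T_k}W_0+\sigma)+3^{-k}q_{-1}.$$

By (4.2) and (4.5), for $n\in J_k$,

$$|z_n|\le K\big(e^{-\mu T_k}W_0+\epsilon\sigma/\lambda+3^{-k}q_{-1}\big).$$

This proves the second assertion. For the first, note that $q_{-1}=0$, $W_0=|z_0|$ and $t_n\le T_k+2\epsilon$. ∎

**Corollary 4.2.** *If $\kappa_\nu(d)<\infty$, every $\nu$-admissible system of dimension $d\le\infty$ satisfies $z_n\to0$ a.s.*

**Proof:** By the remark in Section 2, almost every path is eventually $(\epsilon,\sigma_0+1)$-regular in $\omega$ for every $\epsilon>0$. Apply Theorem 4.1 and let $\epsilon\to0$. ∎

## 5. Necessity

The lower bounds come from a source that sweeps repeatedly across a uniform linear array. The sensors have unequal sensitivities, and sensor noise makes the mean covariance equal to the identity. The harmonics used below are those of the classical examples for triangular truncation [4], [10]. Here they shift the equilibrium of the array.

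Fix $0<h\le1$ and an integer $D\ge1$. Choose $s_1\ge\dots\ge s_D\ge0$ with

$$\nu(s)=h,\qquad\sum_{j=1}^D s_j/j=h\kappa_\nu(D).$$

Put $c_0=1$, $c_j=s_j/h\in[0,1]$ and $\Omega=2\pi/h$. On $\mathbb C^{D+1}$, define

$$\gamma(t)=\big(\sqrt{c_j}\,e^{\mathrm ij\Omega t}\big)_{j=0}^D,\qquad A(t)=\gamma(t)\gamma(t)^*+\operatorname{diag}(1-c_j).$$

Then $A(t)\ge0$, it has period $h$, and its mean is $I$.

Regard $\mathbb C^{D+1}$ as the real space $H\oplus\mathbb R$. Here $H=\mathbb R\oplus\mathbb C^D$, and the last summand is the imaginary part of coordinate 0, which will carry the reference signal. Write $x=(\alpha,x_1,\dots,x_D)\in H$, and let $[\,\cdot\,]_H$ denote the component in $H$.

**Lemma 5.1.** *For every bounded time interval $\Gamma$,*

$$\Big\|\int_\Gamma(A(t)-I)\,dt\Big\|_\nu\le8h. \tag{5.1}$$

*There is a number $\alpha_\infty$ with $|\alpha_\infty|>h\kappa_\nu(D)/7$ such that every solution of*

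$$\dot x=-[A(t+U)(x,-1)]_H \tag{5.2}$$

*satisfies $\alpha(t)\to\alpha_\infty$. The convergence is uniform in the phase $U$ and in initial values from a bounded set.*

**Proof:** Let $S=\operatorname{diag}(h,s_1,\dots,s_D)$. Complete periods contribute zero to the integral in (5.1). What remains has the form $X-\vartheta S$, where $0\le X\le S$ and $0\le\vartheta\le1$. As a real operator, $S$ has each diagonal entry as a double eigenvalue. Hence $\|S\|_\nu\le2(h+\nu(s))=4h$, which proves (5.1).

Put $\xi_j=e^{-\mathrm ij\Omega(t+U)}x_j$. This isometric change of variables turns (5.2) into an autonomous system that does not involve $U$:

$$u=\mathrm i-\alpha-\sum_{j=1}^D\sqrt{c_j}\,\xi_j,\qquad\dot\alpha=\operatorname{Re}u,\qquad\dot\xi_j=\sqrt{c_j}\,u-(1-c_j+\mathrm ij\Omega)\xi_j. \tag{5.3}$$

Since $A\ge0$, the norm is non-increasing along solutions of the homogeneous equation. Thus no eigenvalue of (5.3) has positive real part. An eigenvalue on the imaginary axis would give a nonzero periodic or constant homogeneous solution, whose norm would be constant. In the original variables we would have $A(t+U)(x(t),0)=0$ for all $t$. Then $x(t)$ would be constant, and averaging over a period would give $x=0$. This is a contradiction, so (5.3) has a unique equilibrium, which is exponentially stable.

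To locate it, write

$$\sum_{j=1}^D\frac{c_j}{1-c_j+\mathrm ij\Omega}=\beta_1-\mathrm i\beta_2.$$

At equilibrium, $(1+\beta_1-\mathrm i\beta_2)u=\mathrm i-\alpha$ and $\operatorname{Re}u=0$. Therefore $\alpha_\infty=-\beta_2/(1+\beta_1)$. Moreover,

$$0\le\beta_1\le\sum_{j\ge1}\frac1{4j^2\Omega^2}\le\frac1{96},\qquad\beta_2\ge\frac1{2\pi(1+\Omega^{-2})}\sum_{j=1}^D\frac{s_j}{j}.$$

Since $2\pi(1+\Omega^{-2})\cdot97/96<7$, the lemma follows. ∎

We now sample this signal. Write $\hat v_n$ for the operator obtained by placing the row $\eta_n'$ below $v_n$. Then (2.2) reads

$$z_{n+1}=z_n-[\hat v_n\hat v_n'(z_{n-r},-1)]_H.$$

**Lemma 5.2.** *Let $0<\epsilon\le1$, $r\ge0$, $R>0$ and $3\le2D+1\le d\le\infty$. There are numbers $b_n>0$ and random signals $\hat v_n$, $0\le n<N$, with $l=1$ if $d<\infty$, such that:*

*(i) $E\hat v_n\hat v_n'=b_nI$, $(r+1)b_n\le\epsilon$ and $\sum_{n<N}b_n\ge1$;*

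*(ii) on every path, $\|\sum_{n\in J}(\hat v_n\hat v_n'-b_nI)\|_\nu\le\epsilon$ for all intervals $J$;*

*(iii) on every path, and for all initial values $z_{-r},\dots,z_0$ of norm at most $R$, we have $|z_N|\ge\epsilon\kappa_\nu(D)/63$.*

**Proof:** Take $h=\epsilon/9$, and extend $A(t)$ by the identity on any remaining coordinates. By Lemma 5.1 there is $T\ge1$ such that $|\alpha(T)|$ exceeds $\epsilon\kappa_\nu(D)/63$ by a fixed positive amount, for all $U$ and all $|x(0)|\le R$.

Let $U$ be uniform on $[0,h]$. Divide $[0,T]$ into intervals $\Gamma_k$ of equal length $\beta$, and put

$$M_k=\Big(\int_{\Gamma_k}A(t+U)\,dt\Big)^{1/2}.$$

Then $EM_k^2=\beta I$. To each $\Gamma_k$ we assign a *round* of indices.

If $d=\infty$, the round has one index, with $\hat v=M_k$ and $b=\beta$. If $d<\infty$, let $f_j$, $j\in\mathbb Z/(d+1)$, be an orthonormal basis of $H\oplus\mathbb R$. Let $V$ be uniform on $\mathbb Z/(d+1)$ and independent of $U$. The round then consists of the vectors $M_kf_{j+V}$, $0\le j\le d$, each with weight $\beta/(d+1)$.

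In both cases $E\hat v_n\hat v_n'=b_nI$, and the sum of $\hat v_n\hat v_n'$ over round $k$ is $M_k^2$.

In the rest of the proof, implied constants may depend on everything except $\beta$, the path, and the initial values of norm at most $R$. An interval of indices contains at most two incomplete rounds. By (5.1), the norm in (ii) is therefore at most $8h+O(\beta)$. Hence (i) and (ii) hold for small $\beta$.

There are $O(1/\beta)$ steps, and $\|\hat v_n\|^2=O(\beta)$. Gronwall's inequality gives $z_n=O(1)$, so every step has size $O(\beta)$. Apart from the first $r$ rounds, the increment over round $k$ is thus

$$-\int_{\Gamma_k}[A(t+U)(z,-1)]_H\,dt+O(\beta^2),$$

where $z$ is the value at the start of the round. The first $r$ rounds contribute $O(\beta)$. Solutions of (5.2) satisfy the same relation. Another application of Gronwall's inequality gives $z_N=x(T)+O(\beta)$, where $x(0)=z_0$. This proves (iii) for small $\beta$. ∎

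Let $\Delta_\nu(\epsilon,d,r)$ be the supremum of $\sup_n|z_n|$ over all paths of dimension $d$ and delay $r$ that are $(\epsilon,1)$-regular in $\nu$, with $Q=I$ and $z_0=0$. It measures how far an array can be driven from the optimum.

**Theorem 5.3.** *For every $\nu$, and for $3\le d<\infty$, $r\ge0$ and $0<\epsilon\le1$,*

$$\Delta_\nu(\epsilon,d,r)\ge\frac{\epsilon\kappa_\nu(d)}{400}.$$

*An error of this size occurs on every path of a system with vector signals satisfying (A1)–(A3). If either $8(r+1)\epsilon\le1$ or $2K_0\epsilon\kappa_\nu(d)\le1$, then also*

$$\Delta_\nu(\epsilon,d,r)\le K\epsilon\kappa_\nu(d).$$

**Proof:** If $2K_0\epsilon\kappa_\nu(d)\le1$, the upper bound follows from Theorem 4.1. Otherwise $1+\epsilon\kappa_\nu(d)\le(2K_0+1)\epsilon\kappa_\nu(d)$, and it follows from Theorem 3.3.

For the lower bound, take $D=\lfloor(d-1)/2\rfloor$, so that $d\le4D$. A non-increasing sequence satisfies $\sum_{D<j\le d}s_j/j\le s_1\ln4$. Hence $\kappa_\nu(d)\le3\kappa_\nu(D)$. Lemma 5.2, applied with $\epsilon/2$, gives a finite string of signals with $|z_N|\ge\epsilon\kappa_\nu(d)/378$.

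Continue this string by rounds of the same form, now with $M_k=\sqrt{\beta'/k}\,I$ and weights $\beta'/(k(d+1))$, for $k\ge1$. The sum of $\hat v_n\hat v_n'-b_nI$ is zero over each new round, and is $O(\beta'/k)$ over any part of round $k$. Thus $\sum b_n=\infty$, and (2.3) and (2.4) hold with $Q=I$ and $\sigma_0=1$.

For small $\beta'$, (2.6a) holds and every interval sum of $\hat v_n\hat v_n'-b_nI$ has $\nu$-norm at most $\epsilon$. The blocks of these sums give (2.6b)–(2.6d). ∎

**Theorem 5.4.** *Let $d=\infty$, and fix $\nu$ and $r\ge0$. For systems with operator-valued signals and with $Q$ satisfying (2.1), the following are equivalent.*

*(a) The norm $\nu$ dominates the Matsaev norm.*

*(b) Every $\nu$-admissible system satisfies $z_n\to0$ a.s.*

*(c) Every $\nu$-admissible system satisfies $\sup_n|z_n|<\infty$ a.s.*

*If (a) fails, there is a $\nu$-admissible system with $Q=I$ for which, on every path, every solution of (2.2) from any starting index is unbounded. For this system the randomly varying truncations of [16] occur infinitely often.*

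**Proof:** Corollary 4.2 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails. Choose $D_k$ with $\kappa_\nu(D_k)\ge4^k$. Concatenate the strings given by Lemma 5.2 for $\epsilon=2^{-k}$, $D=D_k$ and $R=k$, where $k=1,2,\dots$. By (i), (2.3) holds, $b_n\to0$ and $\sum b_n=\infty$. By (ii), the series $\sum(\hat v_n\hat v_n'-b_nI)$ is Cauchy in $\|\cdot\|_\nu$. The system is therefore $\nu$-admissible.

If a solution were bounded, (iii) would apply to the $k$th string for all large $k$. At the end of that string the solution would have norm at least $2^k/63$, a contradiction.

Finally, if the truncated algorithm were reset only finitely often, it would eventually be a bounded solution of (2.2). We have just excluded this. ∎

## 6. Conclusion

We close with three remarks on the scope of the results.

(1) For the Schatten $p$-norm with $1\le p<\infty$, Hölder's inequality gives $\kappa_\nu(\infty)\le p$. All these norms, including the Frobenius norm, therefore give dimension-free bounds. For the operator norm, $\kappa_\nu(d)=\sum_{j\le d}1/j$. More generally, along any sequence of norms, dimensions $3\le d<\infty$, delays and tolerances $\epsilon\le1$, Theorem 5.3 shows that

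$$\Delta_\nu(\epsilon,d,r)\to0\quad\text{if and only if}\quad\epsilon\kappa_\nu(d)\to0.$$

(2) Without (2.6d), which comes from (A3), no norm gives a dimension-free bound. Take $r=0$, $Q=I$ and $b_n=c/d$, where $0<4cd\le\epsilon\le1$. Cycle through an orthonormal basis $f_1,\dots,f_d$. Use $v_n=\sqrt c\,f_j$ twice in succession, first with $\eta_n=\epsilon/(2\sqrt c)$ and then with the opposite sign. Conditions (2.6a)–(2.6c) hold with $\sigma=1$, even in the trace norm. Each pair of steps sends the $j$th coordinate $\zeta$ to $(1-c)^2\zeta-c\epsilon/2$. The fixed point is $-\epsilon/(4-2c)$, so $\limsup_n|z_n|\ge\epsilon\sqrt d/4$.

(3) The signals in the counterexample of Theorem 5.4 have infinite rank. For vector signals, the corresponding statements are Theorems 4.1 and 5.3, whose constants are uniform over all finite dimensions. We have not treated covariances whose nonzero spectrum accumulates at zero, and we do not claim that the dependence on $\lambda$ is optimal. When $(r+1)\epsilon$ and $\epsilon\kappa_\nu(d)$ are both large, only the lower bound of Theorem 5.3 is proved.
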